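\documentclass[conference, letterpaper]{IEEEtran}

\usepackage{mathtools, amssymb}
    \def\A{\mathsf A}
    \def\C{\mathsf C}
    \def\G{\mathsf G}
    \def\T{\mathsf T}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{question}[theorem]{Question}
    \newtheorem{corollary}[theorem]{Corollary}
    \newtheorem{definition}[theorem]{Definition}

\usepackage[colorlinks, allcolors=blue]{hyperref}

\begin{document}

\title{On Counting DNA Strands \\ That Include Their Own Master Lineup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\boldmath
    An array-based synthesizer can write $n$ strands of DNA in $t$ steps
    exactly when the strands have a common supersequence of length $t$.
    Wang and Chin showed that, over $q$ letters, for odd $n$ and $2
    \leqslant p \leqslant q$, at least $(q + 1 - p)^t F_p(t + 1)^n /
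    2^t$ ordered tuples of strands qualify, where $F_p$ is the Fibonacci
    sequence of order $p$.  Their proof combines a majority-vote decoder
    with the FKG inequality.  We give a short proof that needs neither:
    Let the first strand be the supersequence.  This proof works for
    every $n \geqslant 1$, and it replaces the denominator $2^t$ by
    $F_p(t + 1)$, which is never larger.
\end{abstract}

\section{Introduction}

    Writing is a bottleneck of DNA storage, so synthesizers grow many
    strands at once.  The machine runs through a sequence $M = M_1 M_2
    \dotsm M_t$ over an alphabet $\Sigma$ of size $q$, and in step $s$
    it appends $M_s$ to whichever strands we select.  Following Wang and
    Chin \cite{WaC24}, we call $M$ the \emph{master lineup}.  A strand
    $x$ can be written if and only if it is a subsequence of $M$, in
    symbols $x \preccurlyeq M$.  Both the empty sequence and $M$ itself
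    count as subsequences.

    Much of the literature fixes either the lineup or the strands.
    Lenz et al.\ \cite{LLR20} determine the information rate of periodic
    lineups.  Makarychev et al.\ \cite{MRR22} and Elishco and Huleihel
    \cite{ElH23} start from random strands and look for short lineups.
    More recently, Moav et al.\ \cite{MGY25} allow several letters per
    step, and Li et al.\ \cite{LYG26} minimize the length of a lineup
    that serves a whole code.

    Wang and Chin let the lineup and the strands vary together.  Let $N$
    be the number of tuples $(x^1, \dotsc, x^n)$ whose entries are all
    subsequences of some common $M \in \Sigma^t$.  Their main theorem
    \cite[Theorem~18]{WaC24} says that, for odd $n$ and $2 \leqslant p
    \leqslant q$,
    \begin{equation}
        N \geqslant \frac{(q + 1 - p)^t F_p(t + 1)^n}{2^t},
        \label{ine:goal}
    \end{equation}
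    where $F_p$ is as in Definition~\ref{def:fib} below.  The difficulty
    is that one tuple may come from many lineups.  They overcome it by
    counting only tuples from which a greedy majority vote rebuilds $M$,
    and they estimate the number of these with the FKG inequality
    \cite{FKG71}.  We know of no other proof of \eqref{ine:goal} in the
    literature.

    This note proves \eqref{ine:goal} from scratch, for all $n \geqslant
    1$ and $2 \leqslant p \leqslant q$, by counting only tuples with
    $x^1 = M$.  That choice is our contribution.  The family of lineups
    we use, and its link to Fibonacci numbers, are due to Wang and Chin.

\subsection{Problem statements}

    We shorten the list of questions in \cite{WaC24} to what is needed
    here.  The motivating one is the following.

    \begin{question}                                       \label{que:1}
        With $q$ letters, $n$ strands, and $t$ steps, how many different
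        outputs does a synthesizer have?
    \end{question}

    It leads to three concrete counting problems.

    \begin{question}                                       \label{que:2}
        If equal letters of a lineup are never close together, how many
        strands is that lineup guaranteed to offer?
    \end{question}

    \begin{question}                                       \label{que:3}
        How large is $N$, the number of ordered outputs?
    \end{question}

    \begin{question}                                       \label{que:4}
        How many outputs remain distinguishable once the order of the
        strands is lost?
    \end{question}

    Each of these three gets a lower bound in the section that bears its
    number.  The proof of \eqref{ine:goal} consists of
    Lemma~\ref{lem:count} and Theorem~\ref{thm:main}.

\section{Answering Question~\ref{que:2}}

    Fix an integer $p \geqslant 2$.  We index Fibonacci numbers as in
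    \cite[Definition~7]{WaC24}.

    \begin{definition}                                   \label{def:fib}
        Put $F_p(s) \coloneqq 2^{s-1}$ for $1 \leqslant s \leqslant p$,
        and $F_p(s) \coloneqq F_p(s - 1) + \dotsb + F_p(s - p)$ for $s >
        p$.
    \end{definition}

    \begin{definition}
        A sequence $M$ is \emph{$p$-spaced} if $M_r \neq M_s$ whenever
        $0 < s - r < p$.
    \end{definition}

    \begin{lemma}                                      \label{lem:count}
        A $p$-spaced sequence $M$ of length $t \geqslant 0$ has at least
        $F_p(t + 1)$ distinct subsequences.
    \end{lemma}

    \begin{IEEEproof}
        Induct on $t$.  If $t < p$, the letters of $M$ are distinct, so
        $M$ has $2^t = F_p(t + 1)$ subsequences.

        Let $t \geqslant p$ and $1 \leqslant u \leqslant p$.  The tail
        $M_{u+1} \dotsm M_t$ is $p$-spaced, so it has at least $F_p(t +
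        1 - u)$ subsequences.  Prepending $M_u$ turns them into as many
        subsequences of $M$ that begin with $M_u$.  Since $M_1, \dotsc,
        M_p$ are distinct, these $p$ families are disjoint.  Together
        they have at least $F_p(t) + \dotsb + F_p(t + 1 - p) = F_p(t +
        1)$ members.
    \end{IEEEproof}

    Lemma~\ref{lem:count} is not new.  The proof of
    \cite[Proposition~16]{WaC24} gives a somewhat larger bound, a
    partial sum of Fibonacci numbers, which we do not need.  Sorting
    subsequences by their first letter is a standard device; see
    Hirschberg and R\'egnier \cite{HiR00}.  Flaxman, Harrow, and Sorkin
    \cite{FHS04} count exactly the subsequences of the lineup that
    cycles through the alphabet.

\section{Answering Question~\ref{que:3}}

\subsection{The intuition}

    We would like to multiply the number of lineups by the number of
    tuples that each lineup offers.  This is legitimate if every tuple
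    we count reveals its lineup.  So let the first strand accept every
    letter, as in Fig.~\ref{fig:copy}.  It ends up as a copy of $M$, and
    the other $n - 1$ strands are unconstrained.  All that we give up is
    the freedom of one strand, which had at most $2^t$ options.  That is
    just the loss that the denominator of \eqref{ine:goal} allows.

    \begin{figure}
        \centering
        $\begin{array}{c|cccccccc}
            M   & \A & \C & \G & \A & \T & \C & \G & \T \\ \hline
            x^1 & \A & \C & \G & \A & \T & \C & \G & \T \\
            x^2 &    & \C &    & \A & \T &    & \G &    \\
            x^3 & \A &    & \G &    &    & \C &    & \T
        \end{array}$
        \caption{
            A $3$-spaced lineup and three strands.  The first strand
            records the lineup.  The other two are arbitrary
            subsequences.
        }                                               \label{fig:copy}
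    \end{figure}

\subsection{The formal proof}

    \begin{theorem}                                     \label{thm:main}
        For all integers $n \geqslant 1$, $t \geqslant 0$, and $2
        \leqslant p \leqslant q$,
        \begin{align}
            N
            & \geqslant (q + 1 - p)^t F_p(t + 1)^{n-1}
            \label{ine:new} \\
            & \geqslant (q + 1 - p)^t F_p(t + 1)^n / 2^t.
            \label{ine:old}
        \end{align}
    \end{theorem}

    \begin{IEEEproof}
        Choose a $p$-spaced $x^1 \in \Sigma^t$ from left to right.  At
        most $p - 1$ letters are forbidden at each position, so there
        are at least $(q + 1 - p)^t \geqslant 1$ choices.  Then choose
        each of $x^2, \dotsc, x^n$ among the subsequences of $x^1$.  By
        Lemma~\ref{lem:count}, there are at least $F_p(t + 1)$ choices
        for each.  Every resulting tuple is counted by $N$, as $M
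        \coloneqq x^1$ shows.  This proves \eqref{ine:new}.

        A sequence of length $t$ has at most $2^t$ subsequences, so
        Lemma~\ref{lem:count} applied to $x^1$ also gives $F_p(t + 1)
        \leqslant 2^t$.  This proves \eqref{ine:old}.
    \end{IEEEproof}

    For comparison, the proof in \cite{WaC24} encodes a tuple as a
    binary $t \times n$ matrix.  A majority condition on the rows lets a
    greedy algorithm (known as Majority-Merge \cite{JiL95}) recover $M$,
    with $n$ odd to exclude ties.  A run-length condition on the columns
    keeps a strand from being encoded twice, and counting such columns
    produces $F_p(t + 1)$.  The FKG inequality then handles the
    dependence between the two conditions.  In our proof,
    Lemma~\ref{lem:count} takes the place of the column count.  The
    matrix, the decoder, and the correlation inequality have no
    counterpart, because we choose the entries of the tuple directly.

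    The bound also improves, by the factor $2^t / F_p(t + 1)$.  For
    example, take $q = 4$, $p = 2$, and $n = 3$, and let $\phi$ be the
    golden ratio.  Then \eqref{ine:old} grows exponentially in $t$ with
    base $3\phi^3/2 \approx 6.35$, whereas \eqref{ine:new} has base
    $3\phi^2 \approx 7.85$.

\section{Answering Question~\ref{que:4}}

    The copy of $M$ can still be found after the strands are shuffled,
    since every other subsequence of $M$ is shorter.

    \begin{corollary}                                    \label{cor:set}
        Let $n \geqslant 1$, $t \geqslant 0$, and $2 \leqslant p
        \leqslant q$, and write $F \coloneqq F_p(t + 1)$.  The number of
        multisets of $n$ strands with a common supersequence in
        $\Sigma^t$ is at least
        \begin{equation}
            (q + 1 - p)^t \binom{F + n - 2}{n - 1}.    \label{for:multi}
        \end{equation}
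        The number of sets of $n$ distinct strands with such a
        supersequence is at least
        \[ (q + 1 - p)^t \binom{F - 1}{n - 1}. \]
    \end{corollary}

    \begin{IEEEproof}
        Start with one of the at least $(q + 1 - p)^t$ sequences $M \in
        \Sigma^t$ that are $p$-spaced.  For the first claim, add a
        multiset of $n - 1$ subsequences of $M$.  For the second, add a
        set of $n - 1$ subsequences other than $M$.  By
        Lemma~\ref{lem:count}, the number of ways to do so is at least
        the stated binomial coefficient.  No collection arises twice:
        $M$ is the only sequence of length $t$ in it, and removing one
        copy of $M$ leaves what was added.
    \end{IEEEproof}

    The binomial coefficient in \eqref{for:multi} is at least $F^{n-1} /
    (n - 1)!$, hence at least $F^n / (2^t n!)$.  We thus recover the
    bound $(q + 1 - p)^t F^n / (2^t n!)$ of \cite[Corollary~19]{WaC24}.
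    Here we read that corollary as keeping the multiplicities of
    repeated strands, which is the reading that justifies its division
    by $n!$.

\section{Conclusion}

    The lower bound of Wang and Chin follows from one induction and the
    product rule.  The induction, our answer to Question~\ref{que:2},
    supplies many subsequences of each $p$-spaced lineup.  For
    Question~\ref{que:3}, spending one strand on a copy of the lineup
    rules out double counting and costs no more than the factor $2^t$
    already present in their bound.  For Question~\ref{que:4}, the same
    copy is recognized by its length.

\end{document}
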